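\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\dt}{{\Delta t}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}

\title{Sharp limits on matching velocities from noisy windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Velocity Matching (VM) learns a differential equation from pairs of consecutive observations. With exact data, it is consistent as the sampling step vanishes. We show that Gaussian noise of any fixed size $\sigma$ destroys this property for every collocation law, and we determine how many consecutive observations an objective must combine.

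We consider all objectives that sum one function over windows of $m+1$ out of $N+1$ observations, with no regularity or moment assumption on that function. For bounded $m$, none reliably ranks a velocity field against its time reversal, along any trajectory. On a periodic orbit observed over whole periods, the best ranking passes from a coin toss to certainty at
\[
m_*=2\sigma^2 r^{-2}\log N,
\]
where $r$ is the filling radius of the orbit. VM with a suitable nonlinear interpolant attains this threshold. For the non-overlapping windows of multiple shooting, the threshold is $N^{1/2}$. For velocity regression with linear interpolation in dimension at least two, the area swept by the noise forces a squared error of order $N/m^3$, and we give a matching upper bound.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Most objectives for learning dynamical systems are sums over short windows of data, which is what makes them cheap. Farenga and Manzoni \cite{FM} showed that, for exact observations, the shortest possible window is enough. Their Velocity Matching (VM) objective regresses the learned field onto the slope of the chord between two observations, at a uniformly sampled point of that chord. It approximates the population velocity loss to order $\dt^2$, and its minimizer is consistent as $\dt\to0$. They leave open the effect of noisy observations and the design of other collocation laws \cite[Section~6]{FM}.

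There is a reason to expect VM to tolerate noise. A noisy finite difference has an error of order $\sigma/\dt$. However, it interacts with the learned field $\hat f$ only through the line integral $\int\hat f(\tilde y)\cdot d\tilde y$ along the interpolant $\tilde y$. If $\hat f$ is a gradient, the noise cancels from this integral everywhere except at the endpoints. One might hope that a better collocation law, a higher-order interpolant, a short rollout, or a loss tailored to the noise would give consistency in general. We prove that none of these does, and we find the window lengths at which the obstruction disappears.

\subsection{Main contributions and organization}

Section~\ref{sec:setup} defines local objectives and a minimal test of their consistency: the true field $f$ should receive a smaller loss than $-f$. Section~\ref{sec:general} determines when some local objective passes this test. Section~\ref{sec:linear} bounds the estimation error of VM and of its variants that interpolate linearly in the data. For $N$ time steps and windows of $m+1$ observations, the results are as follows. Each threshold is proved from both sides.

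\begin{center}
\begin{tabular}{llll}
\toprule
Objectives & Trajectory & Threshold & Theorem\\
\midrule
all local objectives & not closed & $m\to\infty$ & \ref{thm:bounded}\\
all, with sliding windows & periodic & $m\sim2\sigma^2r^{-2}\log N$ & \ref{thm:filling}\\
all, with shooting windows & periodic & $m\asymp N^{1/2}$ & \ref{thm:shooting}\\
linear collocation & any, with $n\ge2$ & $m\asymp N^{1/3}$ & \ref{thm:area}, \ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{center}

The main result is Theorem~\ref{thm:filling}. Its constant depends on the dynamics only through the radius $r$ at which the orbit becomes a boundary in its own neighborhood. Section~\ref{sec:conclusions} discusses the scope of the results, and the appendices contain the proofs.

\subsection{Related work}

\paragraph{Velocity supervision and two-stage estimation.}
The guarantees of \cite{FM} concern exact observations. Higher-order interpolants are used in \cite{CFO,SplineFlow}. The bias of one-step least squares under noise is classical \cite{Kostelich}. Consistency under noise has been studied for methods that smooth first \cite{Brunel,GK} and for weak formulations \cite{MB}. A slope fitted to $m$ observations has variance of order $N^2/m^3$, so arguments through accurate derivatives require $m\gg N^{2/3}$. All our thresholds are smaller. Minimax lower bounds \cite{SS,Minimax} apply to unrestricted estimators and cannot detect the present obstruction, because our two hypotheses are easy to distinguish from the full record. We know of no earlier lower bound that covers all windowed objectives.

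\paragraph{High-frequency noise and area.}
Noise also spoils realized variance at high sampling rates \cite{ZMA}, and the remedy in Theorem~\ref{thm:sharp} is the pre-averaging of \cite{JLMPV}. Diehl, Friz and Mai \cite{DFM} identified L\'evy area as the source of instability of multidimensional drift estimators for diffusions. Theorem~\ref{thm:area} quantifies a related mechanism, uniformly over collocation rules.

\paragraph{Rearrangements and topology.}
Our coupling is inspired by the transpositions that preserve the substring counts of a word \cite{Ukkonen}. These lead to logarithmic read-length thresholds in shotgun sequencing \cite{MBT}, but they rely on exact repeats. Gaussian data have no repeats, and their unordered windows determine the whole record. We therefore use the additive form of the objective, through an anti-concentration inequality of Esseen \cite{Esseen}. The filling radius is that of Gromov \cite{Gromov}. Our matching construction uses circle-valued coordinates, as in \cite{dSMV}.

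\subsection{Notation}

We write $N$ for the number of time steps, which is $N_t$ in \cite{FM}. Limits are taken as $N\to\infty$, with the system, the horizon and the noise level fixed. The window length $m$ may depend on $N$. Constants $c,C>0$ do not depend on $N$, on $m$ or on the objective. The function $\sgn$ takes values in $\{-1,0,1\}$. A vector field is \emph{regular} if it is $C^1$ and grows at most polynomially, together with its Jacobian.

\section{Local objectives under noise}\label{sec:setup}

This section specifies the data, the class of objectives, and the test that they must pass.

\subsection{Observation model and objectives}

Let $f:\R^n\to\R^n$ be regular, and let $x:[0,T]\to\R^n$ be a nonconstant solution of $\dot x=f(x)$. Its image is $\Gamma$ and its normalized occupation measure is $\mu$. The reversed curve $x(T-\cdot)$ is a trajectory of $-f$ with the same occupation measure. Set $\dt=T/N$ and $t_k=k\dt$, and fix $\sigma>0$. We denote by $\P_+$ and $\P_-$ the respective laws of
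\[
y_k=x(t_k)+\sigma\xi_k
\qquad\text{and}\qquad
y_k=x(T-t_k)+\sigma\xi_k,\qquad k=0,\dots,N,
\]
where the $\xi_k$ are independent standard Gaussian vectors.

\begin{definition}[Local objective]
A \emph{sliding statistic} with window $m$ is a function
\begin{equation}\label{eq:local}
S(y)=\sum_{k=0}^{N-m}\Psi(y_k,\dots,y_{k+m})
+\Psi_\partial(y_0,\dots,y_m,y_{N-m},\dots,y_N).
\end{equation}
A \emph{shooting statistic} is defined for $m$ dividing $N$ by restricting the sum to multiples of $m$. The real Borel functions $\Psi$ and $\Psi_\partial$ are arbitrary. They may depend on $N$, $\sigma$, $f$ and $x$, but not on $k$. An objective $\L$ is \emph{local}, of either type, if $\L[\hat f]$ is such a statistic for every candidate field $\hat f$.
\end{definition}

For autonomous models, the case $m=1$ contains VM with any collocation law and teacher forcing with any integrator. The Hermite interpolants of \cite{CFO} have bounded $m$. Overlapping rollouts of length $L$ are sliding objectives with $m=L$. The multiple-shooting loss of \cite[Section~2.2]{FM} is a shooting objective with $m=L$, and it remains one if the initial state of each segment is fitted to that segment. Averages over injected noise are part of $\Psi$. Regularizers and one-sided stencils are part of $\Psi_\partial$.

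\subsection{Time reversal as a test of consistency}

If $\L$ is local, so is $S=\L[-f]-\L[f]$. This difference should be positive under $\P_+$ and negative under $\P_-$, so we set
\[
\err(S)=\P_+(S\le0)+\P_-(S\ge0).
\]
Ignoring the data achieves $\err(S)=1$. Let $e^{\rm sl}_N(m)$ and $e^{\rm sh}_N(m)$ be the infima of $\err(S)$ over sliding and shooting statistics.

The population velocity losses of the two candidates are $0$ and $4\|f\|_{L^2(\mu)}^2$. Any noisy analogue of the approximation result in \cite[Section~4.3]{FM} would therefore give $\err(S)\to0$. This remains true if the objective is first rescaled or shifted by a data-dependent constant.

\section{Window thresholds for arbitrary objectives}\label{sec:general}

We begin with general trajectories, and then turn to periodic orbits, whose endpoints do not reveal the direction of motion.

\subsection{Bounded windows}

\begin{theorem}[No bounded window is consistent]\label{thm:bounded}
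For every fixed $m$, both $e^{\rm sl}_N(m)$ and $e^{\rm sh}_N(m)$ have a positive lower limit. If $x(T)\ne x(0)$, both tend to zero whenever $m\to\infty$ and $m=o(N)$.
\end{theorem}

Appendix~\ref{app:short} contains the proof. The first statement holds for every system, whether dissipative, conservative or chaotic. In particular, no collocation law extends the approximation result of \cite{FM} to noisy data, even if it is designed with knowledge of $\sigma$ and of the pair $\{f,-f\}$.

\subsection{Sliding windows and the filling radius}

\begin{assumption}\label{ass:periodic}
The trajectory satisfies $x(T)=x(0)$, so that it is a periodic orbit observed over whole periods.
\end{assumption}

Let $\Gamma_\rho$ be the open $\rho$-neighborhood of $\Gamma$ in $\R^n$. The \emph{filling radius} of the orbit is
\[
r=\inf\{\rho>0:\ \text{the class of $\Gamma$ vanishes in } H_1(\Gamma_\rho;\mathbb Q)\}.
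\]
It is finite, and it is positive because $\Gamma$ is a retract of a neighborhood. For a planar orbit, $r$ is the radius of the largest disc that the orbit encloses.

\begin{theorem}[Sharp window threshold]\label{thm:filling}
Under Assumption~\ref{ass:periodic}, let $m_*=2\sigma^2r^{-2}\log N$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\le(1-\epsilon)m_*$, there is a coupling $(y^+,y^-)$ of $\P_+$ and $\P_-$ such that
\begin{equation}\label{eq:coupling}
\sup_S\ \P\big(\sgn S(y^+)\ne\sgn S(y^-)\big)\to0,
\end{equation}
where $S$ ranges over all sliding statistics with window $m$. In particular, $e^{\rm sl}_N(m)\to1$.
\item[(ii)] If $m\ge(1+\epsilon)m_*$ and $m=o(N)$, then $e^{\rm sl}_N(m)\to0$. This is achieved by VM along a nonlinear local interpolant.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:filling} contains the proof. For (ii), we average $m$ observations and map the average onto $\Gamma$. The resulting path winds in the correct direction as long as the averaged noise stays below $r$. A deviation of that size has probability roughly $e^{-mr^2/2\sigma^2}$ at each of $N$ times, which explains $m_*$.

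For (i), we cut the record into short pieces and reverse their order. This approximately turns $\P_+$ into $\P_-$, and it changes $S$ only at the junctions. A discrete Stokes formula expresses the total change through replacements of single observations along a surface spanning $\Gamma$. Below $m_*$, the noise produces comparable configurations many times in the record itself. The fluctuations of $S$ then exceed the change.

\begin{remark}[Minimizers]
The coupling does not depend on $S$. Over any fixed finite hypothesis class, a local objective therefore has the same minimizers for $y^+$ and $y^-$ with probability tending to one. Break ties in a fixed order. For one of the two truths, the minimizer then has $L^2(\mu)$ error at least $\|f\|_{L^2(\mu)}$ with probability at least $\frac12-o(1)$.
\end{remark}

\begin{remark}[Limit cycles]
The competitor $-f$ can be replaced by any field that equals $-f$ on $\Gamma$. For the Stuart--Landau benchmark of \cite{FM}, we have $r=1$, and the competitor can be the mirror-image oscillator, whose cycle is also attracting.
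\end{remark}

\subsection{Multiple shooting}

Consecutive shooting windows share a single observation, and this raises the threshold from logarithmic to polynomial.

\begin{theorem}[Shooting threshold]\label{thm:shooting}
Under Assumption~\ref{ass:periodic}, the following hold.
\begin{enumerate}
\item[(i)] If $m=o(\sqrt N)$, there is a coupling satisfying \eqref{eq:coupling} for shooting statistics, and $e^{\rm sh}_N(m)\to1$.
\item[(ii)] If $m/\sqrt N\to\infty$ and $m=o(N)$, then $e^{\rm sh}_N(m)\to0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:short}, uses nothing about how each segment is processed. Better integrators and better estimates of the initial state within a segment cannot lower this threshold.

\section{Linear collocation and the area of the noise}\label{sec:linear}

The objective in Theorem~\ref{thm:filling}(ii) uses the curve $\Gamma$, though not its orientation. We now consider the rules used in practice, which are linear in the data. For these we bound the estimation error itself, along any trajectory. The data have law $\P_+$.

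\subsection{A lower bound for every collocation law}

Fix $\kappa\ge1$. A \emph{linear collocation rule} is a compactly supported law of $(\alpha,\beta)\in\R^{m+1}\times\R^{m+1}$, indexed by $0\le i\le m$, such that
\[
\sum_i\alpha_i=1,\qquad\sum_i|\alpha_i|\le\kappa,\qquad\sum_i\beta_i=0,\qquad\sum_ii\beta_i=1.
\]
It defines collocation points $z_k=\sum_i\alpha_iy_{k+i}$ and targets $v_k=\dt^{-1}\sum_i\beta_iy_{k+i}$. Write $\langle\cdot\rangle$ for the average over $(\alpha,\beta)$ and over the $K=N-m+1$ windows. The objective is
\[
\L[\hat f]=\big\langle|v-\hat f(z)|^2\big\rangle .
\]
VM is the rule $\alpha=(1-s,s)$, $\beta=(-1,1)$, with $s$ uniform on $[0,1]$.

For $n\ge2$, let $\Omega(z)=(-z_2,z_1,0,\dots,0)$. Call a continuous field $\hat f$ \emph{rotation-critical} if $\theta\mapsto\L[\hat f+\theta\Omega]$ is stationary at zero. This holds for every minimizer over a linear space containing $\Omega$. It also holds at every stationary point of a network with a trainable linear skip connection from input to output.

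\begin{theorem}[Area barrier]\label{thm:area}
Let $n\ge2$ and $m=o(\sqrt N)$. For every $\epsilon>0$ there is $c>0$ with the following property. For large $N$ and every linear collocation rule, with probability at least $1-\epsilon$, every rotation-critical field satisfies
\[
\big\langle|\hat f(z)-f(z)|^2\big\rangle\ge c\,N/m^3 .
\]
\end{theorem}

For VM, the squared error is thus at least of order $\dt^{-1}$. The proof, in Appendix~\ref{app:linear}, tests the objective against $\Omega$. This produces a discrete signed area whose variance is at least $2\sigma^4N/(T^2m^3)$ for every rule.

\subsection{Sharpness by pre-averaging}

Let $\varphi_i$ be proportional to $\min\{i+1,m-i\}$ for $0\le i<m$ and zero otherwise, with sum one. \emph{Pre-averaged VM} is VM applied to the sequence $\sum_i\varphi_iy_{k+i}$. It is the linear rule
\[
\alpha_i=(1-s)\varphi_i+s\varphi_{i-1},\qquad\beta_i=\varphi_{i-1}-\varphi_i .
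\]

\begin{theorem}[Exact order]\label{thm:sharp}
Let $\mathcal F$ be a finite-dimensional space of regular fields that contains $f$ and on which $\|\cdot\|_{L^2(\mu)}$ is a norm.
\begin{enumerate}
\item[(i)] If $\Omega\in\mathcal F$, then under the hypotheses of Theorem~\ref{thm:area} its lower bound also holds for $\|\hat f-f\|^2_{L^2(\mu)}$, for every minimizer $\hat f$ over $\mathcal F$.
\item[(ii)] If $N^{1/3}\le m\le N^{1/2}$, the minimizer of pre-averaged VM over $\mathcal F$ satisfies $\|\hat f-f\|^2_{L^2(\mu)}=O_{\P}(N/m^3)$.
\end{enumerate}
\end{theorem}

Consistency therefore sets in at $m\gg N^{1/3}$, although the individual targets still have diverging variance in this range.

\section{Conclusions}\label{sec:conclusions}

The consistency of VM as $\dt\to0$ does not extend to noisy data, for VM or for any objective with a bounded window. The window must grow, and we have identified the required growth for sliding, shooting and linear objectives.

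The results of Section~\ref{sec:general} use the same function on every window, so they do not cover weights that depend on absolute time, or global smoothers. For infinite hypothesis classes they concern comparisons between fixed candidates, while Section~\ref{sec:linear} treats minimizers directly. The constant in $m_*$ reflects Gaussian tails. Two questions remain: what replaces it for other noise laws, and whether an objective that does not know the orbit can attain it.

\appendix

\section{Proofs of Section~\ref{sec:general}}

\subsection{Rearrangement estimates}\label{app:rearrange}

Throughout, $S=S_N$ is an arbitrary sequence of local statistics. A limit proved for every such sequence is uniform in $S$.

\paragraph{Probabilistic tools.}
Let $P,Q$ be Gaussian laws with covariance $\sigma^2\mathrm{Id}$ whose means are at squared distance $2\sigma^2E'\le2\sigma^2E$. Under $Q$, the variable $\log(dQ/dP)$ is normal with mean $E'$ and variance $2E'$. Hence, for every event $A$ and every $u>0$,
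\begin{equation}\label{eq:shift}
Q(A)\le e^{E+u\sqrt{2E}}\,P(A)+e^{-u^2/2}.
\end{equation}
If $E$ stays bounded, then $P(A)\to0$ implies $Q(A)\to0$. We call this \emph{contiguity}. If $E\to0$, the total variation distance vanishes by Pinsker's inequality.

Set $\chi_w(t)=\min\{1,t^2/w^2\}$ for $w>0$, and $\chi_0(t)=1_{\{t\ne0\}}$. For real $t_i$ and independent symmetric variables $\zeta_i$,
\begin{equation}\label{eq:chi}
\chi_w\Big(\sum_{i=1}^kt_i\Big)\le k\sum_{i=1}^k\chi_w(t_i),
\qquad
\P\Big(\Big|\sum_i\zeta_i\Big|>w\Big)\le\sum_i\E\chi_w(\zeta_i).
\end{equation}
The first bound follows from Cauchy--Schwarz. The second follows by truncating at $w$ and applying Chebyshev's inequality.

Esseen's inequality \cite{Esseen} states that, for independent real variables $\zeta_i$ with independent copies $\zeta_i'$, and for $w>0$,
\begin{equation}\label{eq:esseen}
\sup_s\P\Big(\sum_i\zeta_i\in[s,s+w]\Big)\le C\Big(\sum_i\E\chi_w(\zeta_i-\zeta_i')\Big)^{-1/2},
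\end{equation}
with $C$ an absolute constant.

\paragraph{The two records.}
We call points of $\R^n$ \emph{letters} and finite sequences \emph{words}. A word \emph{at $a$} has independent $\mathcal N(a,\sigma^2\mathrm{Id})$ letters. It is \emph{fresh} if it is independent of everything introduced before. For a word $Z$, let $[Z]$ be the sum of $\Psi$ over all runs of $m+1$ consecutive letters of $Z$.

Set $b=m$ in the sliding case and $b=1$ in the shooting case. Let $J=J(N)$ be integers such that
\begin{equation}\label{eq:J}
J/\sqrt N\to\infty,\qquad \ell:=\lfloor N/(10mJ)\rfloor\to\infty .
\end{equation}
Put $k_0=2m$ and $k_{J-1}=N+1-2m-b$. Place $k_1,\dots,k_{J-2}$ at equal spacing between them, and round these to multiples of $m$. Then $k_{j+1}-k_j=(1+o(1))N/J$ and $|k_j-jN/J|\le CN/J$. Set
\[
a_j=x(jT/J)\quad(1\le j\le J-1),\qquad a_0=a_J=a_1 .
\]
Take independent words $Z_j$ and $B_j$ at $a_j$, and form two records of $N+1$ letters,
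\begin{align*}
Y^+&=Z_0\,B_0\,Z_1\,B_1\cdots Z_{J-1}\,B_{J-1}\,Z_J,\\
Y^-&=Z_0\,B_{J-1}\,Z_{J-1}\cdots B_1\,Z_1\,B_0\,Z_J .
\end{align*}
The lengths are fixed by requiring that the \emph{bridge} $B_j$ has $b$ letters and starts at index $k_j$ of $Y^+$. Each word keeps its internal order in $Y^-$. This construction does not depend on $S$.

Both $Z_0$ and $Z_J$ have $2m$ letters, so every other word occupies mirror-image positions in the two records. The mean of each letter of $Y^\pm$ is therefore within $C/J$ of its mean under $\P_\pm$, with a further error of at most $|x(T)-x(0)|$ in $Z_0$ and $Z_J$. The squared distance between the mean vectors is thus at most $C\vartheta$, where
\begin{equation}\label{eq:theta}
\vartheta=N/J^2+m\,|x(T)-x(0)|^2 .
\end{equation}

Let $V_j$ be the last $m$ letters of $Z_j$ for $j<J$, and let $U_j$ be its first $m$ letters for $j>0$. These $2J$ words are independent for large $N$. Put $V_J=V_0$ and $U_0=U_J$, and define
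\[
W(V,B,U)=[VB]+[BU].
\]
For both types of statistic, this is the contribution of the windows that meet a bridge $B$ placed between $V$ and $U$. In the shooting case we use that all bridges sit at multiples of $m$ in both records. The other windows and the boundary term coincide in the two records, so
\begin{equation}\label{eq:difference}
S(Y^+)-S(Y^-)=\sum_{j=0}^{J-1}\big(W(V_j,B_j,U_{j+1})-W(V_{j+1},B_j,U_j)\big).
\end{equation}

\paragraph{The scale of the statistic.}
For words $V,U$ of length $m$ and letters $e,e'$, the effect of replacing one letter is
\[
X(V,e,e',U)=
\begin{cases}
[VeU]-[Ve'U]&\text{(sliding)},\\
W(V,e,U)-W(V,e',U)&\text{(shooting)}.
\end{cases}
\]
Let $d_j(w)=\E\chi_w(X)$ when all $2m+2$ letters are independent and at $a_j$. The function $D(w)=\sum_{j=1}^{J-1}d_j(w)$ is continuous and nonincreasing on $[0,\infty)$, and it vanishes at infinity. Given $\lambda\ge1$, take $w=0$ if $\ell D(0)\le\lambda$. Otherwise choose $w>0$ with $\ell D(w)=\lambda$. In both cases,
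\begin{equation}\label{eq:D}
D(w)\le\lambda/\ell .
\end{equation}

\begin{lemma}[Small changes preserve the sign]\label{lem:sign}
For every $\nu\ge1$ and large $N$,
\[
\P\big(\sgn S(Y^+)\ne\sgn S(Y^-)\big)\le\P\big(|S(Y^+)-S(Y^-)|>\nu w\big)+C\nu\lambda^{-1/2}.
\]
\end{lemma}

\begin{proof}
The case $w=0$ is immediate, so let $w>0$. In each of $Z_1,\dots,Z_{J-1}$, choose $\ell$ disjoint runs of $2m+1$ letters whose centers are at multiples of $m$ in $Y^+$. Condition on all letters except these centers. No window contains two centers, so $S(Y^+)$ is a constant plus a sum of independent terms, one for each center.

The sum on the right of \eqref{eq:esseen} is then $\Sigma=\sum\E[\chi_w(X)\mid V,U]$, taken over the runs. Its terms are independent and lie in $[0,1]$, and $\E\Sigma=\ell D(w)=\lambda$. Chebyshev's inequality gives $\P(\Sigma<\lambda/2)\le4/\lambda$. Hence $S(Y^+)$ lies in any given interval of length $w$ with probability at most $C\lambda^{-1/2}$.

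If the signs differ and the two values are within $\nu w$ of each other, then $|S(Y^+)|\le\nu w$. Covering this range by $\lceil2\nu\rceil$ intervals of length $w$ proves the lemma.
\end{proof}

The next lemma reduces the $J$ terms of \eqref{eq:difference} to a bounded number.

\begin{lemma}[Merging the bridges]\label{lem:merge}
Suppose that $\vartheta$ is bounded, and fix an integer $I\ge1$ and $\delta>0$. Let $0=p_0<\dots<p_I=J$, and let $o_0,\dots,o_{I-1}$ satisfy $|a_j-o_i|\le\delta$ for $p_i\le j\le p_{i+1}$. Let $H_i$ be fresh words of length $b$ at $o_i$, and set
\[
M_i=W(V_{p_i},H_i,U_{p_{i+1}})-W(V_{p_{i+1}},H_i,U_{p_i}).
\]
Assume that, for every fixed $u>0$,
\begin{equation}\label{eq:mergecondition}
\frac{b^2\Theta_u\lambda}{\ell}\to0,\qquad\text{where }\ \Theta_u=\exp\Big(\frac{b\delta^2}{2\sigma^2}+\frac{u\delta\sqrt b}{\sigma}\Big).
\end{equation}
Then $|S(Y^+)-S(Y^-)-\sum_iM_i|\le2w$ with probability tending to one.
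\end{lemma}

\begin{proof}
We replace all bridges in the $i$-th group by $H_i$ and control the remainder.
\begin{enumerate}
\item \textit{Telescoping.} For $p_i\le j<p_{i+1}$, let $\Delta_j(V,U)=W(V,B_j,U)-W(V,H_i,U)$. With sums over $0\le j<J$, define
\[
R^+=\sum_j\Delta_j(V_j,U_{j+1}),\qquad R^-=\sum_j\Delta_j(V_{j+1},U_j),\qquad R^0=\sum_j\Delta_j(V_j,U_j).
\]
Since $W(V,H,U)=[VH]+[HU]$, the terms of \eqref{eq:difference} telescope within each group once $B_j$ is replaced by $H_i$. Therefore
\[
S(Y^+)-S(Y^-)=R^+-R^-+\sum_iM_i .
\]

\item \textit{One term of $R^0$.} Let $G_i$ be the event that the sum of the letters of $H_i$ is within $u\sigma\sqrt b$ of $b\,o_i$. Then $\P(G_i^c)\le n/u^2$. On $G_i$, the density of $H_i$ is at most $\Theta_u$ times that of a fresh word $B_j'$ at $a_j$, for every $j$ in the $i$-th group.

Changing $B_j$ into $B_j'$ one letter at a time writes $W(V_j,B_j,U_j)-W(V_j,B_j',U_j)$ as a sum of $b$ terms, each distributed as $X$ at $a_j$. By \eqref{eq:chi},
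\[
\E\big[1_{G_i}\,\chi_w(\Delta_j(V_j,U_j))\big]\le\Theta_u\,b^2\,d_j(w).
\]

\item \textit{Concentration of $R^0$.} Given $H=(H_i)$, the terms of $R^0$ are independent. Let $q(H)$ be its smallest conditional median, and let $\tilde R^0$ be a conditionally independent copy. Symmetrization and both parts of \eqref{eq:chi} give
\[
\P(|R^0-q(H)|>w\mid H)\le2\,\P(|R^0-\tilde R^0|>w\mid H)\le8\sum_j\E\big[\chi_w(\Delta_j(V_j,U_j))\mid H\big].
\]
Integrate over $\bigcap_iG_i$, and use $d_0=d_1$ and \eqref{eq:D}. We obtain
\[
\P(|R^0-q(H)|>w)\le In/u^2+16\,\Theta_ub^2\lambda/\ell .
\]
Letting $N\to\infty$ and then $u\to\infty$ shows that the left side tends to zero.

\item \textit{Transfer to $R^\pm$.} The three variables $R^0-q(H)$, $R^+-q(H)$ and $R^--q(H)$ are the same function applied to three arrays of independent Gaussian letters. The means of the last two arrays are at squared distance
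\[
m\sum_j|a_{j+1}-a_j|^2\le C\big(m/J+m|x(T)-x(0)|^2\big)\le C\vartheta
\]
from the mean of the first. By contiguity, both $R^+$ and $R^-$ are within $w$ of $q(H)$ with probability tending to one.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bounded} and \ref{thm:shooting}}\label{app:short}

\begin{proof}
The two lower bounds use the same parameters.
\begin{enumerate}
\item \textit{A single group.} Suppose either that $m$ is fixed, or that we are in the setting of Theorem~\ref{thm:shooting}(i). Take $J=\lceil N^{3/4}m^{-1/2}\rceil$ and $\lambda=\sqrt\ell$. Then \eqref{eq:J} holds, and both $b$ and $\vartheta$ are bounded. Lemma~\ref{lem:merge} applies with $I=1$, $o_0=x(0)$ and $\delta=\operatorname{diam}\Gamma$. Here $M_0=0$, because $V_J=V_0$ and $U_0=U_J$. Lemma~\ref{lem:sign} with $\nu=2$ yields
\begin{equation}\label{eq:samesign}
\P\big(\sgn S(Y^+)\ne\sgn S(Y^-)\big)\to0 .
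\end{equation}

\item \textit{Theorem~\ref{thm:bounded}.} Suppose that $\err(S)\to0$ along a subsequence. By \eqref{eq:theta} and contiguity, $S(Y^+)>0>S(Y^-)$ with probability tending to one along it. This contradicts \eqref{eq:samesign}.

For the second claim, subtract the mean of the first window from that of the last, and take the inner product with $x(T)-x(0)$. Under $\P_\pm$, this boundary statistic tends in probability to $\pm|x(T)-x(0)|^2$.

\item \textit{Theorem~\ref{thm:shooting}(i).} Now $\vartheta\to0$, so $Y^\pm$ can be coupled with $y^\pm\sim\P_\pm$ in such a way that $\P(y^\pm\ne Y^\pm)\to0$. Then \eqref{eq:samesign} gives \eqref{eq:coupling}. When the signs agree, $S(y^+)\le0$ or $S(y^-)\ge0$. Hence $\err(S)\ge1-o(1)$.

\item \textit{Theorem~\ref{thm:shooting}(ii).} Fit a line in time, by least squares, to the first $m$ observations of the $j$-th window. Let $z_j$ be their mean and $v_j$ the slope, and set $\L[\hat f]=\frac mN\sum_j|v_j-\hat f(z_j)|^2$. Then
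\[
S=\frac{4m}N\sum_jv_j\cdot f(z_j).
\]
The vectors $v_j-\E v_j$ are independent of each other and of all the $z_i$, and have variance $O(N^2/m^3)$. Their contribution to $S$ has second moment $O(N/m^2)\to0$. Under $\P_+$, we have $\E v_j=f(x(t_{jm}))+O(m/N)$, and $z_j-x(t_{jm})\to0$ in every $L^p$, uniformly in $j$. Thus $S\to4\|f\|^2_{L^2(\mu)}$ in probability. Under $\P_-$, the limit has the opposite sign.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filling}}\label{app:filling}

\begin{proof}[Proof of (i)]
We apply Lemma~\ref{lem:merge} on short arcs, and then cancel $\sum_iM_i$ across a filling of the orbit.
\begin{enumerate}
\item \textit{The filling.} Fix $0<\delta\le r/4$ such that $(1-\epsilon)(r+4\delta)^2\le(1-\epsilon/2)r^2$. The loop $x$ bounds a finite rational singular $2$-chain in $\Gamma_{r+\delta}$. Subdivide it barycentrically until all simplices and all boundary arcs have diameter at most $\delta/2$. The boundary then consists of $I$ arcs joining the points $o_i=x(iT/I)$. Write the chain as $\sum_\tau c_\tau\tau$, where $\tau$ has vertices $\tau_0,\tau_1,\tau_2$. Every antisymmetric function $\omega$ of two points satisfies
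\begin{equation}\label{eq:stokes}
\sum_{i=0}^{I-1}\omega(o_i,o_{i+1})=\sum_\tau c_\tau\big(\omega(\tau_0,\tau_1)+\omega(\tau_1,\tau_2)+\omega(\tau_2,\tau_0)\big).
\end{equation}
The vertices of each $\tau$ lie within $r+2\delta$ of a common point of $\Gamma$. This chain does not depend on $N$.

\item \textit{Parameters.} Take $J=I\lceil N^{3/4}\rceil$, $p_i=iJ/I$ and $\lambda=N^{\epsilon/8}$. Since $b=m=O(\log N)$, we have
\[
\ell=N^{1/4-o(1)},\qquad\vartheta\to0,\qquad\Theta_u\le N^{\delta^2/r^2+o(1)}\le N^{1/16+o(1)}.
\]
So \eqref{eq:J} and \eqref{eq:mergecondition} hold. Write $\zeta\approx\zeta'$ if, for some constant $C$, $|\zeta-\zeta'|\le Cmw$ with probability tending to one. This relation is preserved by fixed finite linear combinations. Lemma~\ref{lem:merge} gives
\begin{equation}\label{eq:coarse}
S(Y^+)-S(Y^-)\approx\sum_iM_i .
\end{equation}

\item \textit{One replacement away from the orbit.} Let $a\in\Gamma$. Suppose that the $2m+2$ letters in $X(V,e,e',U)$ are independent, that $m+1$ of them are at $a$, and that the others are at points within $r+2\delta$ of $a$. We claim that, uniformly over such choices,
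\begin{equation}\label{eq:cheap}
\P(|X|>w)=o(1/m).
\end{equation}
At least $cJ$ indices $1\le j<J$ satisfy $|a_j-a|\le\delta$. By \eqref{eq:D}, one of them has
\[
d_j(w)\le\frac{\lambda}{c\ell J}\le\frac{Cm\lambda}N .
\]
Moving all the means to this $a_j$ is a shift of squared length at most
\[
(m+1)\big(\delta^2+(r+3\delta)^2\big)\le(m+1)(r+4\delta)^2\le2\sigma^2\big((1-\epsilon/2)\log N+C\big).
\]
Now \eqref{eq:shift}, with $u=(\log N)^{1/4}$, gives
\[
\P(|X|>w)\le N^{-3\epsilon/8+o(1)}+e^{-\sqrt{\log N}/2},
\]
which proves \eqref{eq:cheap}.

\item \textit{Local splitting.} Fix $a\in\Gamma$ and fresh words $A,A'$ of length $m$ at $a$. Let $O,O'$ be independent words of length $m$, independent of $(A,A')$, at points within $r+2\delta$ of $a$. Turn $AOO'$ into $AA'O'$ by replacing letters from left to right.

At each step, the new letter and the $m$ letters to its left are at $a$. The old letter and the $m$ letters to its right belong to $OO'$. Thus \eqref{eq:cheap} applies to each of the $m$ steps, and a union bound gives $[AOO']\approx[AA'O']$. Since $[AOO']=[AO]+[OO']$,
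\begin{equation}\label{eq:split}
[OO']\approx[AA'O']-[AO].
\end{equation}
The right side is a function of $O'$ minus a function of $O$.

\item \textit{A nearly closed cochain.} A \emph{site} at $o$ is a pair $\mathsf s=(V,U)$ of independent words of length $m$ at $o$. Distinct sites below are independent. Define the antisymmetric function
\[
\omega(\mathsf s,\mathsf s')=[VU']-[V'U].
\]
For sites within $r+2\delta$ of $a$, relation \eqref{eq:split} gives
\begin{equation}\label{eq:exact}
\omega(\mathsf s,\mathsf s')\approx\phi_a(\mathsf s')-\phi_a(\mathsf s),\qquad\text{where }\ \phi_a(V,U)=[AV]+[AA'U].
\end{equation}
Hence the sum of $\omega$ around a triangle or a quadrilateral is $\approx0$ whenever its sites lie within $r+2\delta$ of a common point of $\Gamma$.

Let $\mathsf s_i=(V_{p_i},U_{p_i})$, so that $\mathsf s_I=\mathsf s_0$. Apply \eqref{eq:split} with $a=o_i$ to the four brackets in $M_i$. The terms containing $H_i$ cancel, and therefore
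\[
M_i\approx\phi_{o_i}(\mathsf s_{i+1})-\phi_{o_i}(\mathsf s_i)\approx\omega(\mathsf s_i,\mathsf s_{i+1}).
\]

\item \textit{Conclusion.} Attach a fresh site $\mathsf t(o)$ to each of the finitely many points $o$ occurring in \eqref{eq:stokes}. Apply Step~5 to the quadrilaterals $\mathsf s_i,\mathsf s_{i+1},\mathsf t(o_{i+1}),\mathsf t(o_i)$ and sum over $i$. The edges between $\mathsf s_i$ and $\mathsf t(o_i)$ cancel, so
\[
\sum_iM_i\approx\sum_i\omega\big(\mathsf t(o_i),\mathsf t(o_{i+1})\big).
\]
By \eqref{eq:stokes}, the right side is a fixed linear combination of sums around triangles, each of which is $\approx0$. Together with \eqref{eq:coarse}, this shows that $S(Y^+)\approx S(Y^-)$.

Lemma~\ref{lem:sign} with $\nu=Cm$ now gives \eqref{eq:samesign}, since $m\lambda^{-1/2}\to0$. As $\vartheta\to0$, Step~3 of Appendix~\ref{app:short} yields \eqref{eq:coupling} and $e_N^{\rm sl}(m)\to1$.\qedhere
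\end{enumerate}
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $0<\rho<\rho'<\rho''<r$ with $(1+\epsilon)\rho^2>r^2$.
\begin{enumerate}
\item \textit{A map onto the orbit.} Take a finite union $\Pi$ of closed grid cubes with $\Gamma_{\rho'}\subset\Pi\subset\Gamma_{\rho''}$. The class of $\Gamma$ has infinite order in the finitely generated group $H_1(\Pi;\mathbb Z)$, so some homomorphism to $\mathbb Z$ is positive on it. Every such homomorphism is induced by a continuous map from $\Pi$ to the circle. Smoothing it and identifying the circle with $\Gamma$ gives a $C^1$ map $\pi:\Gamma_{\rho'}\to\Gamma$ whose restriction to $\Gamma$ has degree $d\ge1$.

Since $\Gamma$ is one-dimensional, the form $\eta=\pi^*(f\cdot dx)$ is locally exact. Its integral along $x$ is $d\,T\|f\|^2_{L^2(\mu)}$.

\item \textit{The objective.} Let $\bar y_k=m^{-1}\sum_{i=0}^{m-1}y_{k+i}$, and let $\bar y(t)$ be their piecewise-linear interpolant on $[0,t_{N-m+1}]$. Put $\tilde y=\pi(\bar y)$ and
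\[
\L[\hat f]=\frac1T\sum_{k=0}^{N-m}\int_{t_k}^{t_{k+1}}|\partial_t\tilde y-\hat f(\tilde y)|^2\,dt,
\]
where a term is set to zero if its chord leaves $\Gamma_{\rho'}$. This is a sliding objective with window $m$. If no chord leaves, then $S=\frac4T\int_{\bar y}\eta$.

\item \textit{Homotopy.} For every $\gamma\in(0,1)$, the Gaussian tail bound gives
\[
\P(|\bar y_k-\E\bar y_k|>\rho)\le C_\gamma e^{-(1-\gamma)m\rho^2/2\sigma^2},
\]
which is $o(1/N)$ for small $\gamma$. Under $\P_+$, with probability tending to one, we thus have $\sup_t|\bar y(t)-x(t)|\le\rho+O(m/N)<\rho'$. The straight-line homotopy from $\bar y$ to $x$ then stays in $\Gamma_{\rho'}$.

Consequently, $\int_{\bar y}\eta$ and $\int_x\eta$ differ only by integrals over the two end segments of the homotopy and over the arc $x([t_{N-m+1},T])$. Their lengths vanish in probability, because $m\to\infty$ and $m=o(N)$. Hence $S\to4d\|f\|^2_{L^2(\mu)}$ in probability. Under $\P_-$, the limit has the opposite sign.\qedhere
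\end{enumerate}
\end{proof}

\section{Proofs of Section~\ref{sec:linear}}\label{app:linear}

\subsection{Proof of Theorem~\ref{thm:area}}

\begin{proof}
We use the Carbery--Wright inequality \cite[Theorem~8]{CW}: a nonzero polynomial $p$ of degree at most two in a standard Gaussian vector satisfies $\P(|p|\le t(\E p^2)^{1/2})\le C\sqrt t$, with $C$ an absolute constant.
\begin{enumerate}
\item \textit{The normal equation.} Put $\mathcal A=\langle\Omega(z)\cdot v\rangle$ and $\mathcal B=\langle\Omega(z)\cdot f(z)\rangle$. A rotation-critical field satisfies $\langle\Omega(z)\cdot(\hat f-f)(z)\rangle=\mathcal A-\mathcal B$. By Cauchy--Schwarz,
\begin{equation}\label{eq:normal}
\langle|z|^2\rangle\,\big\langle|\hat f(z)-f(z)|^2\big\rangle\ge(\mathcal A-\mathcal B)^2 .
\end{equation}

\item \textit{Variance of the area.} Write $y\wedge y'=\Omega(y)\cdot y'$, which is antisymmetric. Expanding $z_k$ and $v_k$ gives
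\[
\mathcal A=\frac1{K\dt}\sum_{0<q-p\le m}c_{pq}\,y_p\wedge y_q,
\]
with deterministic coefficients. Each window contributes $\E\sum_{i,j}(j-i)\alpha_i\beta_j=1$ to $\sum(q-p)c_{pq}$, so this sum equals $K$. Since $\sum_{0<q-p\le m}(q-p)^2\le Nm^3$, Cauchy--Schwarz gives $\sum c_{pq}^2\ge K^2/(Nm^3)$.

The variables $\xi_p\wedge\xi_q$, $p<q$, have variance $2$. They are orthogonal to each other and to affine functions of $\xi$. Therefore
\[
\var\mathcal A\ge\frac{2\sigma^4}{K^2\dt^2}\sum c_{pq}^2\ge\frac{2\sigma^4N}{T^2m^3}.
\]

\item \textit{Conclusion.} Since $\sum_i|\alpha_i|\le\kappa$, each moment of $z_k$ is bounded uniformly. Windows more than $m$ steps apart are independent. Hence $\E\langle|z|^2\rangle\le C$ and
\[
\var\mathcal B\le Cm/N=o(N/m^3).
\]
Apply Carbery--Wright to $\mathcal A-\E\mathcal B$, Chebyshev's inequality to $\mathcal B$, and Markov's inequality to $\langle|z|^2\rangle$. For large $N$, with probability at least $1-\epsilon$, we obtain $(\mathcal A-\mathcal B)^2\ge cN/m^3$ and $\langle|z|^2\rangle\le C/\epsilon$. The theorem follows from \eqref{eq:normal}.\qedhere
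\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Because $\mathcal F$ is finite-dimensional, there is an exponent $q$ such that $|g(z)|\le C\|g\|_{L^2(\mu)}(1+|z|)^q$ for all $g\in\mathcal F$. Since $\E\langle(1+|z|)^{2q}\rangle\le C$, part (i) follows from Theorem~\ref{thm:area} and Markov's inequality.

For (ii), let $z(t)$, $0\le t\le t_K$, be the interpolant of the pre-averaged data. Write $z=\bar x+e$, where $\bar x=\E z$. We have $\varphi_i\le C/m$ and $|\beta_i|\le C/m^2$. Hence, uniformly in $t$ and for each fixed $p$,
\[
|\bar x-x|+|\partial_t\bar x-f(x)|\le Cm/N,\qquad\|e\|_{L^p(\P)}\le Cm^{-1/2},\qquad\|\dot e\|_{L^p(\P)}\le CNm^{-3/2}.
\]
Set $\varepsilon_N=\sqrt{N/m^3}$. In the stated range, $m^{-1/2}$, $m/N$ and $N/m^3$ are all at most $\varepsilon_N$. Fix $g\in\mathcal F$ and put $\mathcal I_g=\int_0^{t_K}g(z)\cdot\dot z\,dt$.
\begin{enumerate}
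\item \textit{Mean.} Since $\alpha_i=\frac12(\varphi_i+\varphi_{i-1})+(s-\frac12)\beta_i$, we have $\sum_i\alpha_i\beta_i=(s-\frac12)\sum_i\beta_i^2=O(m^{-3})$. Gaussian integration by parts gives
\[
\E[g(z)\cdot\dot e]=\frac{\sigma^2}{\dt}\Big(\sum_i\alpha_i\beta_i\Big)\E[\operatorname{div}g(z)]=O(N/m^3).
\]
Therefore $\E\mathcal I_g=\int_0^Tg(x)\cdot f(x)\,dt+O(\varepsilon_N)$.

\item \textit{Variance.} The weight $h_k(t)$ of $y_k$ in $z(t)$ is continuous and piecewise linear. It lies in $[0,C/m]$ and is supported on an interval of length $O(m/N)$. Differentiating and integrating by parts in time,
\[
\nabla_{y_k}\mathcal I_g=\big[h_k\,g(z)\big]_0^{t_K}+\int_0^{t_K}h_k\,\big(\partial_xg^{\top}-\partial_xg\big)(z)\,\dot z\,dt .
\]
The boundary term is nonzero for at most $2m$ indices and has $L^2(\P)$ norm $O(1/m)$. The integral has norm $O(N^{-1}+m^{-3/2})$. The Gaussian Poincar\'e inequality $\var\mathcal I_g\le\sigma^2\sum_k\E|\nabla_{y_k}\mathcal I_g|^2$ then yields
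\[
\var\mathcal I_g\le C\big(m^{-1}+N^{-1}+Nm^{-3}\big)\le C\varepsilon_N^2 .
\]

\item \textit{The minimizer.} Choose a basis $(g_i)$ of $\mathcal F$ and write $f=\sum_i\theta_ig_i$. The matrix $G_{ij}=\int_0^Tg_i(x)\cdot g_j(x)\,dt$ is positive definite. The coefficients of the minimizer solve $\hat G\hat\theta=(\mathcal I_{g_i})_i$, where
\[
\hat G_{ij}=\int_0^{t_K}g_i(z)\cdot g_j(z)\,dt=G_{ij}+O_{\P}(m^{-1/2}+m/N).
\]
Thus $\hat G\to G$ in probability. By the first two steps, $(\mathcal I_{g_i})_i=G\theta+O_{\P}(\varepsilon_N)$. Hence $\hat\theta-\theta=O_{\P}(\varepsilon_N)$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
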